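# Limits of Uncertainty Propagation Through Sparse Covariance Operators in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Matavalam, Bose and Vaidya propagate uncertain initial conditions through a conditional mean embedding built from two sparse covariance operators. Their error bound grows like $\varepsilon^{-t}$ in the time $t$, where $\varepsilon$ is the regularization parameter. We study how far it can be improved. Let $\eta=\sqrt{1-\gamma^2}$, where $\gamma$ is the coherence parameter, and suppose that every discarded snapshot pair is close to a retained one. For data sampled from an invariant law, a Koopman operator that is power bounded on the kernel space, and initial densities bounded in $L^2$, a choice $\varepsilon\asymp\eta$ gives large-sample error $O(\sqrt{t\eta})$. Our main result is a matching lower bound, for the Gaussian kernel and small $t\eta$, against *every* forecast computed from the large-sample sparse operators. Nyström regression on the same dictionary achieves $O(t\eta)$, so the sparse weights cost a square root. When $\varepsilon\ll\eta\ll1$ and the sparse covariance is positive semi-definite, the worst-case error does grow exponentially. The base has order $\eta/\varepsilon$ in the setting above, and order $\sqrt\eta/\varepsilon$ for arbitrary systems, sampling laws and initial laws.

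*Keywords:* uncertainty propagation, RKHS, conditional mean embedding, sparse approximation, lower bounds

## 1. Introduction

The initial state of a dynamical system is often known only through a probability law, and one wishes to forecast that law at later times. If the dynamics are observed only through snapshot pairs, one can embed the law in a reproducing kernel Hilbert space (RKHS) and repeatedly apply a learned conditional mean embedding (CME) operator (see Song et al. [1], Klus et al. [2]). The learned operator grows with the dataset and is therefore usually compressed. The compression error then enters at every step of the forecast.

Hou et al. [3, 4] prune the data with the coherence criterion of Richard et al. [5]. They project the empirical covariance and cross-covariance operators separately onto the retained pairs and combine the two by regularized inversion. For a normalized kernel, $M$ pairs and $N$ initial samples, Theorem 1 of [3] bounds the error at time $t$, at fixed confidence, by a multiple of
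$$\varepsilon^{-t}N^{-1/2}+t\,\varepsilon^{-(t+1)}\big(M^{-1/2}+\eta\big),\qquad \eta:=\sqrt{1-\gamma^2}.\tag{1}$$
This leaves open whether the exponential growth occurs, and how much accuracy the compression destroys.

Related guarantees address other questions. Li et al. [6] determine optimal sampling rates for one step of an uncompressed CME. Inzerilli et al. [7] obtain time-uniform bounds for geometrically mixing systems by deflating the leading eigenvalue. Meanti et al. [8] prove one-step rates for Nyström estimators with randomly sampled centers. Hou et al. [9] bound the one-step error of an online sparse method and raise the question of tightness. Gauthier and Suykens [10] study sparse reweighting of a single covariance operator.

We make three contributions. The upper bounds assume that the dictionary covers the data (Section 2.2), and the lower bounds use the Gaussian kernel on finite state spaces.

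1. For stationary sampling, a power-bounded Koopman operator and initial densities bounded in $L^2$, we show that suitable regularization gives large-sample error $O(\sqrt{t\eta})$. For small $t\eta$, no processing of the limiting sparse operators does better in the worst case.
2. In the same setting, we show that Nyström regression on the same dictionary has large-sample error $O(t\eta)$.
3. For $\varepsilon\ll\eta\ll1$ and a positive semi-definite sparse covariance, we determine the worst-case base of the exponential growth up to a constant factor. It is $\eta/\varepsilon$ in that setting and $\sqrt\eta/\varepsilon$ in general.

Apart from [3], the nearest work is that of Broadbent et al. [11]. They find experimentally that compressing a joint embedding gives worse conditional estimates than compressing the conditional embedding directly. Our first two results prove a separation of this kind for the scheme of [3, 4]. We know of no earlier lower bound for that scheme. The proofs use Le Cam's two-point method (see Tsybakov [12]), matching of moments, and energy estimates. The last of these rest on the non-expansiveness of a Markov operator under its invariant law, as in Tsitsiklis and Van Roy [13].

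Section 2 describes the estimators and Section 3 states the results. Section 4 constructs the systems behind the lower bounds. The theorems are proved in the appendices.

## 2. Preliminaries

### 2.1. Embeddings and Covariance Operators

Let $\kappa$ be a continuous positive semi-definite kernel on $\mathbb X\subseteq\mathbb R^n$ with $\kappa(x,x)=1$. Denote its RKHS by $\mathcal H$ and its feature map by $\phi$. The *Gaussian kernel* is $\kappa(x,y)=e^{-|x-y|^2/2}$. An unmarked norm is the $\mathcal H$-norm or the operator norm, and $(u\otimes v)f:=\langle v,f\rangle u$. A law $\nu$ has embedding $\mu_\nu:=\int\phi\,d\nu$.

Let $X^+$ be the successor of a random state $X$ under a Markov transition kernel. Set
$$C_{XX}=\mathbb E[\phi(X)\otimes\phi(X)],\quad C_{X^+X}=\mathbb E[\phi(X^+)\otimes\phi(X)],\quad \mathcal U_\varepsilon=C_{X^+X}(C_{XX}+\varepsilon)^{-1}.$$
The data $(x_j,x_j^+)$, $1\le j\le M$, are independent copies of $(X,X^+)$. Their empirical operators are $\widetilde C_{XX}$ and $\widetilde C_{X^+X}$.

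By the bounded differences inequality, the mean of $M$ i.i.d. unit vectors in a Hilbert space lies within $\Xi(\delta)/\sqrt M$ of its expectation with probability at least $1-\delta$. Here $\Xi(\delta):=1+\sqrt{2\log(1/\delta)}$.

### 2.2. The Sparse Model

Fix $\gamma\in(0,1)$, and call two states *close* if $|\kappa(x,y)|>\sqrt\gamma$. For the Gaussian kernel, states at distance at most $\eta/2$ are close. We scan the pairs in order and build a dictionary $\widehat{\mathcal D}=\{(x_i,x_i^+):i\in\mathcal I\}$ by one of two rules.

- The *joint rule* discards a pair if some retained pair is close to it in both coordinates.
- The *marginal rule*, described in [3], discards it if some retained pair is close to it in at least one coordinate.

The dictionary is *covering* if every data pair is close, in both coordinates, to some retained pair. The joint rule guarantees this. Our lower bounds hold for both rules.

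Following [3], project each empirical operator, in the Hilbert–Schmidt norm, onto the span of its retained summands. This gives
$$\widehat C_{X^+X}=\sum_{i\in\mathcal I}\alpha_i\,\phi(x_i^+)\otimes\phi(x_i),\qquad \widehat C_{XX}=\sum_{i\in\mathcal I}\beta_i\,\phi(x_i)\otimes\phi(x_i),$$
and the sparse CME operator $\widehat{\mathcal U}_\varepsilon:=\widehat C_{X^+X}(\widehat C_{XX}+\varepsilon)^{-1}$. We call $(\widehat{\mathcal D},\widehat C_{XX},\widehat C_{X^+X})$ the *sparse model*, with $\widehat{\mathcal D}$ regarded as an unordered set.

On a finite state space, the dictionary almost surely stops changing as $M\to\infty$, and the sparse operators converge to the projections of $C_{XX}$ and $C_{X^+X}$. We write $\mathcal M_\infty$ for this *limiting sparse model*. It is random only through its dictionary.

Let $\Pi$ and $\Pi_+$ be the orthogonal projections onto the spans of $\{\phi(x_i)\}_{i\in\mathcal I}$ and $\{\phi(x_i^+)\}_{i\in\mathcal I}$. The Nyström estimator of [8], with the dictionary as its centers, is
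$$\overline{\mathcal U}_\varepsilon:=\Pi_+\widetilde C_{X^+X}\Pi\,(\Pi\widetilde C_{XX}\Pi+\varepsilon)^{-1}.$$
For both estimators, a propagation step is a multiplication by an $|\mathcal I|\times|\mathcal I|$ matrix.

**Lemma 1.** *If the dictionary is covering, then each of*
$$\|\widehat C_{XX}-\widetilde C_{XX}\|,\quad\|\widehat C_{X^+X}-\widetilde C_{X^+X}\|,\quad\|(I-\Pi)\phi(x_j)\|,\quad\|(I-\Pi_+)\phi(x_j^+)\|$$
*is at most $\eta$, for every $j\le M$.*

*Proof.* Each of the four features of a data pair is a unit vector. Its inner product with the corresponding feature of a covering pair exceeds $\gamma$ in modulus. Its distance to the retained span is therefore at most $\eta$. Averaging over $j$ gives the two operator bounds. □

Some condition of this kind is needed. Suppose that $X$ and $X^+$ are independent and uniform on $\{0,1\}$, with the Gaussian kernel. The marginal rule then keeps only two of the four pairs, and the limiting cross-covariance error does not tend to zero as $\gamma\to1$.

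## 3. Limits of Sparse Uncertainty Propagation

Throughout, $t\ge1$ is an integer. The positive constants $c,c_0,C,L_0$ and those in $O(\cdot)$ are absolute. In proofs, $c$ and $C$ may change from line to line, and $c_0$ is chosen last and sufficiently small.

### 3.1. Sampling From an Invariant Law

**Assumption 1.** The law $\pi$ of $X$ is invariant. The Koopman operator $Kf(x):=\mathbb E[f(X^+)\mid X=x]$ maps $\mathcal H$ into itself, and $\|K^k\|\le L$ for all $k\ge0$.

Then $\mathcal U:=K^*$ propagates embeddings exactly. Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and call a law $\nu$ *admissible* if $\|d\nu/d\pi\|_\pi\le2$. A learned operator $V$ is meant to serve many initial laws, so we measure it by
$$\mathcal E_t(V):=\sup_{\nu\text{ admissible}}\|V^t\mu_\nu-\mathcal U^t\mu_\nu\|.$$
This compares the forecast with the true law, and so includes the regularization bias.

**Theorem 1.** *Let Assumption 1 hold, and put $\sigma=\Xi(\delta/3)/\sqrt M$ and $\psi=\eta+\sigma$. With probability at least $1-\delta$, the following statements hold for all $t$ and all $\varepsilon>0$ whenever the dictionary is covering.*

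*(a) If $\varepsilon\ge4\psi$, then $\widehat{\mathcal U}_\varepsilon$ is well defined, $\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\le3L\sqrt{t\varepsilon}$, and $\|\widehat{\mathcal U}_\varepsilon^{\,t}\|\le4L\sqrt t$.*

*(b) If $\varepsilon\le4\psi$ and $\widehat C_{XX}\succeq0$, then $\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\le9\sqrt\psi\,(6L\psi/\varepsilon)^t$.*

*(c) If $\varepsilon=t\zeta^2$ with $\zeta=\eta+\sqrt{2\sigma}$, then $\mathcal E_t(\overline{\mathcal U}_\varepsilon)\le24Lt\zeta$.*

Part (a) needs neither mixing nor positivity of $\widehat C_{XX}$. Its second bound shows that estimating $\mu_\nu$ from $N$ samples adds at most $4L\,\Xi(\delta)\sqrt{t/N}$ to the error, outside a further event of probability $\delta$.

As $M\to\infty$, part (a) with $\varepsilon=4\psi$ gives $6L\sqrt{t\eta}$, while part (c) gives $24Lt\eta$. Our main result shows that this gap cannot be closed once the sparse model has been formed.

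### 3.2. A Lower Bound for Every Use of the Sparse Model

**Theorem 2.** *Let $\kappa$ be Gaussian, fix either pruning rule, and let $t\eta\le c_0$. There are two irreducible reversible Markov chains on the same $13$ points of $\mathbb R^3$, both satisfying Assumption 1 with $L=L_0$, and a law $\nu$ admissible for both, with the following property. For every map $\Psi$ from sparse models to $\mathcal H$, at least one of the chains satisfies*
$$\mathbb P\Big(\|\Psi(\mathcal M_\infty)-\mathcal U^t\mu_\nu\|\ge c\sqrt{t\eta}\Big)\ge\frac13.$$

The map $\Psi$ may be nonlinear and may depend on $t$, $\nu$ and the two candidate chains. The bound therefore covers other spectral filters, deflation and renormalization, provided that they use only the sparse model. If $\Psi$ is continuous in the two operators for each fixed dictionary, Fatou's lemma gives the same conclusion for the lower limit of the finite-sample probabilities, with $c$ halved.

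Under the joint rule, Theorem 1 applies to both chains. The method of [3] with $\varepsilon=4\psi$ thus makes order-optimal use of its sparse model in the large-sample limit. By Theorem 1(c), the dictionary itself supports a much better forecast. The information is lost when the data are reduced to the weights $\alpha$ and $\beta$.

### 3.3. The Role of the Regularization Parameter

Both regimes of Theorem 1(a,b) occur in a deterministic system with four states.

**Theorem 3.** *Let $\kappa$ be Gaussian and $\eta\le c_0$. The system of Section 4.2 satisfies Assumption 1 with $L=2$. In each case below its invariant law can be chosen so that, with probability at least $1-\delta$ and under either rule, the dictionary is covering, all weights are positive, and the stated bound holds.*

*(a) Let $\varepsilon_0\ge0$, $t(\eta+\varepsilon_0)\le c_0$ and $M\ge8\eta^{-2}\log(8/\delta)$. Then, simultaneously for all positive $\varepsilon\ge\varepsilon_0$,*
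$$\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\ge c\sqrt{t(\eta+\varepsilon_0)}.$$

*(b) Let $0<\varepsilon\le c_0\eta$ and $M\ge2\varepsilon^{-2}\log(8/\delta)$. Then, simultaneously for all $t$,*
$$\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\ge\sqrt\eta\,(c\eta/\varepsilon)^t.$$

With abundant data, the worst-case error therefore changes from exponential to square-root growth at $\varepsilon\asymp\eta$. Part (a) with $\varepsilon_0=0$ also shows that choosing $\varepsilon$ with knowledge of the true system does not beat $\sqrt{t\eta}$.

Finally, we drop Assumption 1 and admissibility and consider the quantity bounded in (1). Let $\mu_0$ be the embedding of any initial law and $\widehat\mu_0$ its estimate from $N$ samples. Put $\mu_t=\mathcal U_\varepsilon^t\mu_0$ and $\widehat\mu_t=\widehat{\mathcal U}_\varepsilon^{\,t}\widehat\mu_0$.

**Theorem 4.** *(a) If $0<\varepsilon\le\eta$, the dictionary is covering and $\widehat C_{XX}\succeq0$, then for all $t$,*
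$$\|\mu_t-\widehat\mu_t\|\le(3\sqrt\eta/\varepsilon)^t.$$

*(b) Let $\kappa$ be Gaussian, $\eta\le c_0$, $0<\varepsilon\le c_0\eta$ and $M\ge300\varepsilon^{-2}$. For the system of Section 4.3, with probability at least $1/2$ and under either rule, the dictionary is covering, all weights are positive, and for all $t$ and $N$,*
$$\|\mu_t-\widehat\mu_t\|\ge\big(\sqrt\eta/(80\varepsilon)\big)^t.$$

In this range, the base $1/\varepsilon$ in (1) can be lowered to order $(1-\gamma^2)^{1/4}/\varepsilon$ and no further. The unpruned estimator always has norm at most $1/(2\sqrt\varepsilon)$, as Appendix D shows. The full power $\varepsilon^{-t}$ is thus caused by sparsification.

## 4. Illustrative Examples

All three examples use the Gaussian kernel. Their state spaces are finite, so $\mathcal H$ contains every function on them and the closedness condition of [3] holds.

### 4.1. Two Chains With the Same Sparse Model

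Put $h=\eta/4$ and $p=th$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. The states are four *landmarks*,
$$z_0=0,\quad z_1=\mathbf e_1,\quad z_2=2\mathbf e_2,\quad z_3=3\mathbf e_3,$$
and nine *satellites* $z_i+h\mathbf e_l$, $1\le i,l\le3$. Cluster $i$ consists of $z_i$ and its satellites, so cluster $0$ is $\{z_0\}$. For small $\eta$, two states are close exactly when they lie in the same cluster.

Let $m$ be the law that gives mass $10^{-4}$ to each satellite and divides the rest equally among $z_1,z_2,z_3$. For a function on the states, put
$$[f]:=\max_{i,l}|f(z_i+h\mathbf e_l)-f(z_i)|/h.$$

**Lemma 2.** *For small $h$ there is a signed measure $\xi$ on the $13$ states that annihilates the nine functions $1$, $\kappa(z_j,\cdot)$, $\kappa(z_j,\cdot)^2$, $0\le j\le3$, and satisfies*
$$\xi(z_0)=h,\qquad \max_x|\xi(x)|\le C,\qquad \Big|\int f\,d\xi\Big|\le Ch\,(\|f\|_\infty+[f]).$$

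For a small absolute constant $\vartheta_0$ and $\vartheta\in\{0,\vartheta_0\}$, let $(X,X^+)$ have the law
$$\rho_\vartheta=p\,\delta_{z_0}\!\times\delta_{z_0}+h(\delta_{z_0}\!\times m+m\times\delta_{z_0})+(1-p-2h)\,m\times m+\vartheta(\xi\times m+m\times\xi).\tag{2}$$
The last term is invisible to a dictionary of landmarks. It nevertheless changes the probability of leaving $z_0$ by order $1/t$, and an admissible law can place mass $\sqrt p$ on $z_0$.

### 4.2. A Four-State Deterministic System

Put $h=\eta/4$ and $\mathbb X=\{-2,-h,h,2\}$. The dynamics fix $\pm2$ and exchange $\pm h$. For a small parameter $p$, we sample from the invariant law
$$\pi(\pm2)=p,\qquad\pi(\pm h)=\tfrac12-p.$$
Pruning removes one of the pairs $(h,-h)$ and $(-h,h)$. This shifts $\beta$ at the fixed points by order $h$, but shifts $\alpha$ only by $O(h^2)$. For small $\varepsilon$, the learned operator then destroys mass at one fixed point and creates it at the other.

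### 4.3. A Planar System

Put $h=\eta/20$ and $s=\sqrt h$, and let
$$o=(0,0),\qquad a_\pm=(h,\pm s),\qquad a'_\pm=(-9h,\pm s).$$
The dynamics fix $o$ and exchange $(u,\pm s)$ with $(u,\pm1)$ for $u\in\{h,-9h\}$, which gives nine states. The sampling law gives mass $1/20$ to each of $a'_\pm$, mass $p$ to each of $a_\pm$, and the remainder to $o$. The value $p=1/5+O(h)$ is specified in (D.1).

The initial state is $(h,1)$. It lies outside the support of the sampling law, as [3, Theorem 1] permits. Here the sparse covariance almost loses the vertical direction at $o$, while the sparse cross-covariance keeps it.

## 5. Conclusions

Under Assumption 1, with the joint rule and admissible initial laws, the limiting sparse model supports a worst-case accuracy of order $\sqrt{t\eta}$ for small $t\eta$. Regularization of order $\eta$ attains it, and much weaker regularization can make the error grow exponentially.

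Our examples depend on the parameters and describe the worst case, so they do not conflict with the accurate forecasts reported in [3]. On a given dataset, Theorem 1(a,b) remains valid with $\eta$ replaced by the larger of the two actual projection residuals, even without covering.

We have not located the transition within $c_0\eta<\varepsilon<4\eta$, and we do not claim that the Nyström bound is optimal. Sharp rates for a fixed system with a smooth sampling density also remain open.

## Appendix A. Proof of Theorem 1

Write $\Sigma=C_{XX}$ and $T=C_{X^+X}^*$, with tildes and hats for their estimates. Then $T=\Sigma K$, and invariance gives $|\langle u,Tv\rangle|\le\|u\|_\pi\|v\|_\pi$.

With probability at least $1-\delta$, the operators $\widetilde\Sigma$, $\widetilde T$ and the empirical covariance of the $x_j^+$ are all within $\sigma$ of their means. We work on this event. Lemma 1 gives $\|\widehat\Sigma-\Sigma\|\le\psi$ and $\|\widehat T-T\|\le\psi$. By duality,
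$$\mathcal E_t(V)\le2\sup_{\|f\|=1}\|(V^*)^tf-K^tf\|_\pi.\tag{A.1}$$
Fix a unit vector $f$ and put $g_k=K^kf$, so that $\|g_k\|\le L$. Note that $L\ge1$.

**Part (a).** We have $\widehat\Sigma+\varepsilon\succeq\Sigma+3\varepsilon/4$, so this operator is invertible. The errors $e_k=(\widehat{\mathcal U}_\varepsilon^*)^kf-g_k$ satisfy
$$(\widehat\Sigma+\varepsilon)e_{k+1}=\widehat Te_k+r_k,\qquad r_k=(\widehat T-T)g_k-(\widehat\Sigma-\Sigma)g_{k+1}-\varepsilon g_{k+1},$$
where $\|r_k\|\le\frac32\varepsilon L$. Put $a_k=\|e_k\|_\pi$ and $b_k=\|e_k\|$. Taking the inner product with $e_{k+1}$ gives
$$a_{k+1}^2+\tfrac34\varepsilon b_{k+1}^2\le a_{k+1}a_k+\tfrac14\varepsilon b_{k+1}b_k+\tfrac32\varepsilon Lb_{k+1}.$$
Multiply by two and use $2uv\le u^2+v^2$ and $3Lb\le b^2+\frac94L^2$. The result is
$$a_{k+1}^2+\tfrac14\varepsilon b_{k+1}^2\le a_k^2+\tfrac14\varepsilon b_k^2+\tfrac94\varepsilon L^2.$$
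Since $e_0=0$, we obtain $a_t\le\frac32L\sqrt{t\varepsilon}$ and $b_t\le3L\sqrt t$. The two claims follow from (A.1) and $\|g_t\|\le L$.

**Part (b).** Let $R=(\widehat\Sigma+\varepsilon)^{-1}$, $D=\widehat C_{X^+X}-\mathcal U\widehat\Sigma$ and $r=6L\psi/\varepsilon\ge3/2$. Then $\|D\|\le2L\psi$, and
$$\widehat{\mathcal U}_\varepsilon=\mathcal U\widehat\Sigma R+DR,\qquad\widehat{\mathcal U}_\varepsilon-\mathcal U=(D-\varepsilon\mathcal U)R.$$
Thus $\|\widehat{\mathcal U}_\varepsilon\|\le L+2L\psi/\varepsilon\le r$ and $\|D-\varepsilon\mathcal U\|\le r\varepsilon$. Moreover,
$$\|Rf\|_\pi^2\le\langle Rf,\widehat\Sigma Rf\rangle+\psi\|Rf\|^2\le\frac1{4\varepsilon}+\frac\psi{\varepsilon^2}\le\frac{2\psi}{\varepsilon^2}.$$
For admissible $\nu$, duality gives $\|R\mu_\nu\|\le2\sqrt{2\psi}/\varepsilon$, and hence $\|(\widehat{\mathcal U}_\varepsilon-\mathcal U)\mu_\nu\|\le2\sqrt{2\psi}\,r$.

The dynamics preserve admissibility because $K$ is a contraction on $L^2(\pi)$. The identity
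$$\widehat{\mathcal U}_\varepsilon^{\,t}-\mathcal U^t=\sum_{k=0}^{t-1}\widehat{\mathcal U}_\varepsilon^{\,t-1-k}(\widehat{\mathcal U}_\varepsilon-\mathcal U)\,\mathcal U^k$$
now gives $\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\le2\sqrt{2\psi}\sum_{k=1}^tr^k\le9\sqrt\psi\,r^t$.

**Part (c).** Let $|u|$ and $|u|_+$ be the empirical $L^2$ seminorms on the points $x_j$ and $x_j^+$. Then $|\langle u,\widetilde Tv\rangle|\le|u|\,|v|_+$. Invariance and Lemma 1 give
$$|u|_+\le|u|+\sqrt{2\sigma}\|u\|,\qquad|u-\Pi u|\le\eta\|u\|,\qquad|u-\Pi_+u|_+\le\eta\|u\|.$$
It follows that $|\Pi_+u|_+\le|u|+\zeta\|u\|$ and $|\Pi_+\Pi u-u|_+\le2\zeta\|u\|$.

Now put $e_k=(\overline{\mathcal U}_\varepsilon^*)^kf-\Pi g_k$ and $S_k=|e_k|^2+\varepsilon\|e_k\|^2$. The vector $v=e_{k+1}$ lies in the range of $\Pi$, so the definition of $\overline{\mathcal U}_\varepsilon$ yields
$$\begin{aligned}S_{k+1}={}&\langle v,\widetilde T\Pi_+e_k\rangle+\langle v,\widetilde T(\Pi_+\Pi g_k-g_k)\rangle+\langle v,\widetilde\Sigma(g_{k+1}-\Pi g_{k+1})\rangle\\&+\langle v,\widetilde Tg_k-\widetilde\Sigma g_{k+1}-\varepsilon\Pi g_{k+1}\rangle\\ \le{}&|v|\big(|e_k|+\zeta\|e_k\|+3\zeta L\big)+2\varepsilon L\|v\|.\end{aligned}$$
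The last term uses $2\sigma\le\varepsilon$. Two applications of Cauchy–Schwarz, with $\zeta^2=\varepsilon/t$, give
$$S_{k+1}\le\big(|e_k|+\zeta\|e_k\|+3\zeta L\big)^2+4\varepsilon L^2\le(1+2/t)\big(S_k+13\varepsilon L^2\big).$$
Since $S_0\le2\varepsilon$, we have $S_t\le15\exp(2)\,t\varepsilon L^2\le(11Lt\zeta)^2$.

Finally, $\|u\|_\pi^2\le|u|^2+\sigma\|u\|^2$. Hence $\|e_t\|_\pi\le11Lt\zeta$ and $\|g_t-\Pi g_t\|_\pi\le L\zeta$. Inequality (A.1) completes the proof. □

## Appendix B. Proof of Theorem 2

*Proof of Lemma 2.* We seek $\xi$ in the form
$$\int f\,d\xi=h\Big(f(z_0)+\sum_{i=1}^3a_if(z_i)+\sum_{i,l=1}^3v_{il}\frac{f(z_i+h\mathbf e_l)-f(z_i)}h\Big).$$
The annihilation conditions are nine linear equations in twelve unknowns, with a fixed right-hand side. Any solution that stays bounded as $h\to0$ has the required properties. In that limit the difference quotients become derivatives, so it suffices to prove that the limiting matrix has rank nine.

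Suppose that
$$u=u_*+\sum_{j=0}^3\big(u_j\kappa(z_j,\cdot)+w_j\kappa(z_j,\cdot)^2\big)$$
vanishes together with its gradient at $z_1,z_2,z_3$. With $\kappa_{ij}=\kappa(z_i,z_j)$, we have
$$0=\nabla u(z_i)=\sum_{j\ne i}(z_j-z_i)\,\kappa_{ij}\,(u_j+2w_j\kappa_{ij}),\qquad i=1,2,3.$$
The landmarks are affinely independent, so $u_j+2w_j\kappa_{ij}=0$ for every $i\in\{1,2,3\}\setminus\{j\}$. Their squared distances $1,4,9,5,10,13$ are distinct. Each $j$ therefore gives at least two independent equations, and $u_j=w_j=0$. Then $u_*=0$ as well. □

**The chains.** Choose $\vartheta_0\le1$ so that $\vartheta_0|\xi(x)|\le m(x)/10$ for $x\ne z_0$. We shall decrease it twice more, by absolute amounts. Take $c_0$ so small that $p+2h\le1/10$.

The measure (2) is symmetric and has total mass one. For $x,y\ne z_0$,
$$\rho_\vartheta(z_0,z_0)=p,\qquad\rho_\vartheta(z_0,y)=(1+\vartheta)h\,m(y),\qquad0.7\le\frac{\rho_\vartheta(x,y)}{m(x)m(y)}\le1.2.\tag{B.1}$$
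It therefore defines an irreducible reversible chain. Its invariant law is
$$\pi_\vartheta=(p+h)\delta_{z_0}+(1-p-h)m+\vartheta\xi\ \ge\ 0.8\,m.$$

**Power boundedness.** On the Gaussian RKHS of $\mathbb R^3$, consider the four evaluations at the landmarks and the nine difference quotients in $[f]$. As $h\to0$, they converge in norm to four evaluations and nine partial derivatives. These limits are linearly independent, because the space contains every polynomial multiple of $e^{-|x|^2/2}$. The Gram matrices of the thirteen functionals are thus uniformly well conditioned. The norm on the finite state space is the least norm of an extension, so
$$c\,(\|f\|_\infty+[f])\le\|f\|\le C\,(\|f\|_\infty+[f]).\tag{B.2}$$

For $x\ne z_0$, formula (2) gives
$$Kf(x)=\int f\,dm+\frac{m(x)}{\pi_\vartheta(x)}\Big(hf(z_0)-h\int f\,dm+\vartheta\int f\,d\xi\Big).$$
By Lemma 2, $[Kf]\le C\|f\|_\infty+C\vartheta_0[f]$. Decrease $\vartheta_0$ so that $C\vartheta_0\le1/2$. Since $\|Kf\|_\infty\le\|f\|_\infty$, iteration gives $[K^kf]\le2C\|f\|_\infty+[f]$. With (B.2), this proves $\|K^k\|\le L_0$.

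**The sparse models coincide.** Call a dictionary *good* if it contains only pairs of landmarks. For a fixed good dictionary, the normal equations determine $\mathcal M_\infty$ from the numbers
$$\int\kappa(z_i,x)\kappa(z_j,y)\,d\rho_\vartheta(x,y),\qquad\int\kappa(z_i,x)^2\,d\pi_\vartheta(x).$$
By Lemma 2, these do not depend on $\vartheta$. We claim that the final dictionary satisfies
$$\sum_{D\text{ good}}\ \min_{\vartheta\in\{0,\vartheta_0\}}\mathbb P_\vartheta(\widehat{\mathcal D}=D)\ge0.8.\tag{B.3}$$

Call a product of two clusters a *block*. Under either rule, a retained pair is the first sample in its block. Satellites carry less than $10^{-3}$ of the $m$-mass of their cluster. By (B.1), the first sample in a given block fails to be a pair of landmarks with probability at most $0.004$. The joint rule retains one pair from each of the 16 blocks. It therefore gives all 16 landmark pairs with probability above $0.9$ under both chains, which proves (B.3) for that rule.

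For the marginal rule, first sample from $m\times m$. Almost surely, the rule eventually retains three pairs that use each of the clusters $1,2,3$ once in each coordinate. There is an absolute $n_0$ such that, with probability at least $0.9$, this happens within $n_0$ samples and all three are landmark pairs.

After such an initial segment, either chain adds exactly one more pair, $(z_0,z_0)$, almost surely. The total variation distance between $\rho_\vartheta$ and $m\times m$ is $O(p+\vartheta_0)$. Decrease $\vartheta_0$ and $c_0$ so that the distance between their $n_0$-fold products is at most $0.05$. The sum in (B.3) is then at least $0.9-2(0.05)$, as claimed.

**The forecasts differ.** Let $\nu=\sqrt p\,\delta_{z_0}+(1-\sqrt p)m$. It is admissible for both chains, since $\sum_x\nu(x)^2/\pi_\vartheta(x)\le1+1/0.8$.

The probability of remaining at $z_0$ for one step is $(1+(1+\vartheta)/t)^{-1}$. The probability of entering it from any other state is at most $3h$. Starting from $\nu$,
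$$\mathbb P_\vartheta(X_t=z_0)=\sqrt p\,\Big(1+\frac{1+\vartheta}t\Big)^{-t}+O(p).$$
On $0\le\vartheta\le1$, the derivative of the power with respect to $\vartheta$ is at most $-(1+2/t)^{-t-1}\le-e^{-2}/3$. For small $c_0$, the two probabilities therefore differ by at least $c\sqrt p$.

By (B.2), the indicator of $z_0$ has norm $O(1)$. The two values of $\mathcal U^t\mu_\nu$ are thus at least $2c\sqrt{t\eta}$ apart, for a suitable $c$. For each good dictionary, $\Psi$ returns the same vector under both chains, and that vector is at least $c\sqrt{t\eta}$ from one of the targets. By (B.3), the two failure probabilities sum to at least $0.8$. One of them exceeds $1/3$. □

## Appendix C. Proof of Theorem 3

We have $\mathcal U^2=I$. Even and odd functions are orthogonal in $\mathcal H$, and $\mathcal U$ fixes the even ones. On the odd plane, it fixes $\phi(2)-\phi(-2)$ and negates $\phi(h)-\phi(-h)$. The cosine of the angle between these vectors is
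$$\omega=\frac{\sinh2h}{\sqrt{\sinh(4)\sinh(h^2)}}\longrightarrow\frac2{\sqrt{\sinh4}}<0.4.$$
Hence $\|\mathcal U\|^2\le(1+\omega)/(1-\omega)\le4$ for small $h$, and Assumption 1 holds with $L=2$.

On the events used below, all four states are observed. Both rules then give the same covering dictionary. By reflection, we may assume that it is
$$(x_1,x_2,x_3)=(-2,h,2),\qquad(x_1^+,x_2^+,x_3^+)=(-2,-h,2).$$
Let $\widehat\pi_1,\dots,\widehat\pi_4$ be the empirical frequencies of $-2,h,2,-h$. By linearity of projection,
$$\alpha=(\widehat\pi_1,\widehat\pi_2,\widehat\pi_3)+\widehat\pi_4\,a,\qquad\beta=(\widehat\pi_1,\widehat\pi_2,\widehat\pi_3)+\widehat\pi_4\,b,$$
where $a$ and $b$ are the projection coefficients of the discarded pair.

Let $G_\alpha$ and $G_\beta$ be the Gram matrices of the two projections. Their normal equations read
$$G_\alpha(a-\mathbf e_2)=(0,e^{-4h^2}-1,0),$$
$$G_\beta(b-\mathbf e_2)=\big(e^{-(x_i+h)^2}-e^{-(x_i-h)^2}\big)_{i=1}^3=8e^{-4}h\,(1,0,-1)+O(h^2).$$
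At $h=0$ the two matrices coincide, are invertible, and have eigenvector $(1,0,-1)$ with eigenvalue $1-e^{-16}$. Put $\tau=8e^{-4}/(1-e^{-16})<1$. Then $a=\mathbf e_2+O(h^2)$ and $b=\mathbf e_2+\tau h(1,0,-1)+O(h^2)$, so
$$\alpha=(\widehat\pi_1,\widehat\pi_2+\widehat\pi_4,\widehat\pi_3)+O(h^2),\qquad\beta=\alpha+\tau h\,\widehat\pi_4\,(1,0,-1)+O(h^2).\tag{C.1}$$

Let $G=(\kappa(x_i,x_j))_{i,j\le3}$, so that $1\le(G^{-1})_{ii}\le C$. Define
$$q_i=\big(\beta_i+\varepsilon(G^{-1})_{ii}\big)/\alpha_i.$$

**Lemma 3.** *Suppose that all $\beta_i>0$, all $\alpha_i\ge p/2$, $p\le1/4$, and $h/\sqrt p$ is sufficiently small. For every $\varepsilon>0$, the operator $\widehat{\mathcal U}_\varepsilon$ has nonzero eigenvalues $\lambda_-,\lambda_+$ with*
$$|\lambda_-|^{-1}\ge(1-Ch/\sqrt p)\,q_1,\qquad|\lambda_+|\ge(1-Ch/\sqrt p)/q_3.$$
*Both satisfy $\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\ge\sqrt p\,(c|\lambda_\pm^t-1|-h)$ for all $t$.*

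*Proof.* Let $\Phi$ and $\Phi_+$ have columns $\phi(x_i)$ and $\phi(x_i^+)$. Put $A=\operatorname{diag}\alpha$ and $B=\operatorname{diag}\beta$. The identity $\Phi^*(\Phi B\Phi^*+\varepsilon)^{-1}=(GB+\varepsilon)^{-1}\Phi^*$ gives $\widehat{\mathcal U}_\varepsilon\Phi_+=\Phi_+W$, where
$$W=A(B+\varepsilon G^{-1})^{-1}J,\qquad J=G^{-1}\Phi^*\Phi_+=I+O(h).$$
The matrix $W$ is similar to $QJ'$, with
$$Q=A^{1/2}(B+\varepsilon G^{-1})^{-1}A^{1/2}\succ0,\qquad J'=A^{-1/2}JA^{1/2}=I+O(h/\sqrt p).$$
The diagonal entries of $Q^{-1}$ are the $q_i$. Thus $\|Q^{-1}\|\ge q_1$ and $\|Q\|\ge1/q_3$.

If $S$ is symmetric, every eigenvalue of $S+E$ lies within $\|E\|$ of an eigenvalue of $S$, by Bauer and Fike [14]. By continuity along $S+uE$, $0\le u\le1$, each connected component of the union of these discs contains an eigenvalue of $S+E$. In dimension three, every eigenvalue of $S$ is therefore within $5\|E\|$ of one of $S+E$. Apply this to $QJ'$ as a perturbation of $Q$, and to $J'^{-1}Q^{-1}$ as a perturbation of $Q^{-1}$. This gives $\lambda_+$ and $\lambda_-$.

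Let $Ww=\lambda w$ with $w\in\mathbb C^3$ and $\|w\|_1=1$. Put $v=\Phi_+w$ in the complexification of $\mathcal H$. Then $\|v\|\ge c$ and $\|\mathcal U^tv-v\|\le\|\phi(h)-\phi(-h)\|\le2h$. Some state $x$ therefore satisfies
$$\|(\widehat{\mathcal U}_\varepsilon^{\,t}-\mathcal U^t)\phi(x)\|\ge c|\lambda^t-1|-2h.$$
Since $\pi(x)\ge p$, both $\pi$ and $\nu=(1-\sqrt p)\pi+\sqrt p\,\delta_x$ are admissible. The last claim follows from $\sqrt p\,\phi(x)=\mu_\nu-(1-\sqrt p)\mu_\pi$. □

**Part (a).** Take $p=t(\eta+\varepsilon_0)\ge4th$. By Hoeffding's inequality, all four frequencies are within $h$ of their means with probability at least $1-\delta$. On that event, (C.1) shows that all weights are positive and that
$$\alpha_1,\alpha_3\in[p/2,2p],\qquad\alpha_2\ge1/2,\qquad\beta_1-\alpha_1\ge\tau h/4.$$
For every positive $\varepsilon\ge\varepsilon_0$, it follows that
$$q_1\ge1+\frac{\tau\eta/16+\varepsilon_0}{2p}\ge1+\frac\tau{32t}.$$
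Since $th/\sqrt p\le\sqrt p\le\sqrt{c_0}$, Lemma 3 and Bernoulli's inequality give
$$|\lambda_-|^{-t}\ge(1-C\sqrt{c_0})(1+\tau/32)\ge1+\tau/64.$$
Hence $|\lambda_-^t-1|\ge c$, and $\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\ge c\sqrt p$.

**Part (b).** Choose $p$ to solve $p+(\frac12-p)b_3=\varepsilon$. Since $b_3=-\tau h+O(h^2)$ and $\varepsilon\le c_0\eta$, we have $\tau h/4\le p\le\tau h$. With probability at least $1-\delta$, all four frequencies are within $\varepsilon/2$ of their means.

The exact formula $\beta_3=\widehat\pi_3+\widehat\pi_4b_3$ then gives $0<\beta_3<2\varepsilon$. By (C.1), the other weights are positive and all $\alpha_i\ge p/2$. Thus $q_3\le C\varepsilon/\eta$, while $h/\sqrt p=O(\sqrt h)$. Lemma 3 gives $|\lambda_+|\ge c\eta/\varepsilon\ge2$. Consequently $\mathcal E_t(\widehat{\mathcal U}_\varepsilon)\ge c\sqrt\eta\,|\lambda_+|^t$ for all $t\ge1$. Absorbing the leading constant into the base finishes the proof. □

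## Appendix D. Proof of Theorem 4

**Part (a).** Cauchy–Schwarz gives $\|C_{X^+X}g\|^2\le\langle g,C_{XX}g\rangle$, and likewise for the empirical operators. Since $u/(u+\varepsilon)^2\le1/(4\varepsilon)$ for $u\ge0$, both $\mathcal U_\varepsilon$ and the unpruned estimator have norm at most $1/(2\sqrt\varepsilon)$.

For $g=(\widehat C_{XX}+\varepsilon)^{-1}f$ with $\|f\|=1$, Lemma 1 gives
$$\|\widehat{\mathcal U}_\varepsilon f\|\le\langle g,\widetilde C_{XX}g\rangle^{1/2}+\eta\|g\|\le\Big(\frac1{4\varepsilon}+\frac\eta{\varepsilon^2}\Big)^{1/2}+\frac\eta\varepsilon\le\frac{2.2\sqrt\eta}\varepsilon.$$
Also $\|\mathcal U_\varepsilon\|\le0.5\sqrt\eta/\varepsilon$. The claim follows because $\mu_0$ and $\widehat\mu_0$ have norm at most one.

**Part (b).** We first compute the weights for the dictionary with first coordinates $o,a_+,a_-$. Put $\varphi(x)=\phi(x)\otimes\phi(x)$ and $\chi(x)=e^{|x|^2}\varphi(x)-\varphi(o)$. In the Hilbert–Schmidt inner product,
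$$\langle\chi(x),\varphi(o)\rangle=0,\qquad\langle\chi(x),\chi(y)\rangle=e^{2x\cdot y}-1.$$
Let $b_1,b_2$ be the coefficients of $\varphi(a_+),\varphi(a_-)$ in the projection of $\varphi(a_+')$. Adding and subtracting the two normal equations for $\chi(a_+')$ gives
$$b_1+b_2=e^{-80h^2}\,\frac{e^{-18h^2}\cosh(2h)-1}{e^{2h^2}\cosh(2h)-1}=-4+O(h^2),\qquad b_1-b_2=e^{-100h^2}.$$
We set
$$p=\varepsilon-(b_1+b_2)/20=1/5+O(h).\tag{D.1}$$

For each sign, the first sample in $\{a_\pm,a_\pm'\}$ is $a_\pm$ with probability $4/5+O(h)$. By Hoeffding's inequality, all five empirical frequencies $\widehat\pi(\cdot)$ are within $\varepsilon/10$ of their means, except with probability $10e^{-6}<0.03$. These three events hold together with probability at least $1/2$.

On their intersection, both rules give the stated dictionary, and it is covering. Indeed, $a_\pm$ and $a'_\pm$ are $\eta/2$ apart, as are their successors. All other distances between distinct sampled states, or between their successors, are at least $s$, and $e^{-s^2/2}\le\sqrt\gamma$ for small $\eta$.

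By (D.1) and $|b_1|+|b_2|\le5$,
$$\beta_\pm=\widehat\pi(a_\pm)+b_1\widehat\pi(a_\pm')+b_2\widehat\pi(a_\mp')\in(0,2\varepsilon).$$
The normal equation for $\varphi(o)$ then gives $\beta_o=1+O(h)$.

The Gram matrix of the three retained cross-covariance features has an invertible limit, because the successors tend to distinct points. Each discarded feature is within $O(h)$ of a retained one. Hence $\alpha_\pm=1/4+O(h)$ and $\alpha_o=1/2+O(h)$. In particular, all weights are positive.

Let $P=\varphi(o)$, an orthogonal projection on $\mathcal H$, and let $\bar\beta=\beta_o+\beta_++\beta_-$. Then $\widehat C_{XX}=\bar\beta P+O(\varepsilon s)$. The resolvent identity gives
$$(\widehat C_{XX}+\varepsilon)^{-1}=\Big(\frac{I-P}\varepsilon+\frac P{\bar\beta+\varepsilon}\Big)\big(I+O(s)\big).$$
Let $f(u,v)=ve^{-(u^2+v^2)/2}$ be the vertical derivative of $\phi$ at $o$. It is a unit vector in the Gaussian RKHS of $\mathbb R^2$, which contains $\mathcal H$ isometrically as the span of the features of the states. Taylor's formula gives $(I-P)\phi(a_\pm)=\pm sf+O(s^2)$. With $z=\phi(0,1)-\phi(0,-1)$, and using $\varepsilon\le s^2$, we obtain
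$$\widehat{\mathcal U}_\varepsilon=\frac s\varepsilon\Big(\frac14\,z\otimes f+O(s)\Big).\tag{D.2}$$

Here $\langle f,z\rangle=2e^{-1/2}>1.2$ and $\|z\|<1.4$. For small $s$, (D.2) shows that $\widehat{\mathcal U}_\varepsilon$ preserves the cone $\{g:\|g\|\le2\langle f,g\rangle\}$. On that cone it multiplies $\langle f,g\rangle$ by at least $s/(4\varepsilon)$.

The initial vector $\widehat\mu_0=\mu_0=\phi(h,1)$ lies in the cone, with $\langle f,\mu_0\rangle\ge1/2$. Thus $\|\widehat\mu_t\|\ge\frac12(s/(4\varepsilon))^t$. For $\varepsilon\le h/64$, we also have $\|\mu_t\|\le(2\sqrt\varepsilon)^{-t}\le(s/(16\varepsilon))^t$. Therefore
$$\|\mu_t-\widehat\mu_t\|\ge\Big(\frac{4^t}2-1\Big)\Big(\frac s{16\varepsilon}\Big)^t\ge\Big(\frac{\sqrt\eta}{80\varepsilon}\Big)^t.\qquad\square$$
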